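# The Arithmetic of Absorption in Greedy Bandits

Claude

*Autonomous unpublished manuscript*

> A greedy policy in a Bernoulli bandit eventually settles on one arm. We ask how long this takes. We determine the tail of the absorption time up to constant factors, for any number of arms and for a class of policies that includes pure greedy, regularized greedy, and the Gittins index policy. The answer depends on number-theoretic properties of the arm means. For pure greedy, the tail has order $t^{-1/2}$ whenever some mean is rational, so the expected absorption time is infinite. For distinct algebraic irrational means, it is $\exp(-t^{1/5+o(1)})$. An explicit Diophantine series decides whether the expectation is finite. The same mechanism governs the transient regret, which need not be bounded. For regularized greedy it contains a $\sqrt T$ term, whose coefficient we identify exactly through the corners of the long-run regret rate.

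## 1. Introduction

An adaptive experiment is useful partly because it ends. A platform that has stopped moving traffic between designs can retire the losing ones. A hospital that has stopped alternating between protocols can standardize on one. The decision-maker therefore cares about when the last change of action occurs, as well as which action survives.

Greedy policies end on their own. Zhou, Li, and Wang (2026) study the Bernoulli bandit policy that pulls an arm with the largest score $(S+\alpha)/(N+\beta)$, where $S$ and $N$ count the arm's successes and pulls. They prove that the time $\tau$ of the last switch is almost surely finite. They then split regret into a linear term, caused by absorption into a wrong arm, and a transient term, incurred before absorption. With the horizon $T$ fixed and the regularization growing, they bound the transient term by a quantity that does not involve $T$.

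This leaves a basic question about any fixed policy. Is the transient phase finite in expectation, and does its cost stay bounded as the horizon grows?

The answer depends on arithmetic. The score of an idle arm is frozen at one of countably many values. If that value equals the true mean of the active arm, the next switch waits for a random walk with no drift, and the wait has infinite mean. If the value is only close to the true mean, the wait is long but integrable. Closer values require the idle arm to have imitated the active arm for longer, which is exponentially unlikely. The absorption time balances this large-deviation cost against the quality of the approximation.

For pure greedy, the balance produces the following regimes.

| Arm means | $\mathbb P(\tau>t)$ | $\mathbb E\tau$ |
|---|---|---|
| At least one is rational | $\Theta(t^{-1/2})$ | infinite |
| Algebraic irrational, with a tie | $\Theta(t^{-3/4})$ | infinite |
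| Drawn from a continuous density, compactly supported away from ties | $\Theta(t^{-1})$ | infinite |
| Algebraic irrational and distinct | $\exp(-t^{1/5+o(1)})$ | finite |

The regret inherits this structure. Let $\rho$ be the long-run regret per period, viewed as a function of the means $p_1,\ldots,p_K$. For regularized greedy with distinct means, we prove

$$
R(T)=\rho T+\sqrt{\frac{2T}{\pi}}\sum_{j}\sqrt{p_j(1-p_j)}\,\bigl(\partial_j^+\rho-\partial_j^-\rho\bigr)+o(\sqrt T).
$$

When $\alpha$ and $\beta$ are integers, $\rho$ has a corner at every rational value of a suboptimal mean. Each corner contributes a positive $\sqrt T$ term.

### 1.1. Literature Review

Almost-sure absorption is classical for discounted optimal policies (Rothschild, 1974; Brezzi and Lai, 2000). Rosenberg, Solan, and Vieille (2010) bound the total myopic payoff that an optimal policy gives up, which is different from the duration of experimentation. Finiteness of expected learning times has been studied in herding models, where it depends on the tails of the private signals (Hann-Caruthers, Martynov, and Tamuz, 2018; Rosenberg and Vieille, 2019).

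Work on greedy bandits has concentrated on failure probabilities and leading-order regret (Bayati et al., 2020; Jedor, Louëdec, and Perchet, 2021; Banihashem et al., 2023). The closest paper is Zhou et al. (2026). We use their monotonicity of handover levels, their score-minimum comparison, their regret identity, and their Lundberg bound. Running minima play a similar role in the theory of Gittins indices (Weber, 1992). Zhou et al. identify the zero-drift interface and control it with the cap $T$. Our results come from resolving the law of the frozen score near that interface.

For a single coin, Percus and Percus (1988) showed that the probability that the running average stays above a level is discontinuous at rational levels; see also Stadje (2008). A lattice versus nonlattice distinction appears in recent limit laws for Thompson sampling (arXiv:2612.47415). Our threshold compares an exponential approximation rate with a relative entropy. In form it resembles the transition for the almost Mathieu operator (Avila, You, and Zhou, 2017), although the proofs are unrelated. We know of no earlier sharp tail estimate for the absorption time of these policies, and no earlier second-order expansion of greedy regret.

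### 1.2. Our Contributions

First, we give matching upper and lower bounds for the absorption tail and the transient regret, together with the exact $\sqrt T$ coefficient for regularized greedy (Section 2). The tail bounds allow tied means and any tie-breaking rule.

Second, we determine what the choice of regularization can achieve (Section 3). A small offset in $\alpha$ removes the heavy tail when the means are distinct points of a known grid. No policy in our class removes it for all instances.

Section 4 concludes. All proofs are in the electronic companion.

## 2. Bounding the Absorption Time for Bernoulli Bandits

### 2.1. Problem Setup

There are $K\ge2$ arms with means $1>p_1\ge\cdots\ge p_K>0$. Each arm has an independent stream of Bernoulli rewards, and $S_i(n)$ is the sum of the first $n$ rewards of arm $i$. Let $A_t$ be the arm pulled in period $t$. Let $N_i(t)$ count the pulls of arm $i$ through period $t$, and put $N_i=N_i(\infty)$.

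A *handover* occurs at time $t$ if $A_{t+1}\ne A_t$. The *absorption time* $\tau$ is the supremum of the handover times, or zero if there are none. Let $Q_i$ be the event that $A_t=i$ for all large $t$. The regret and its long-run rate are

$$
R(T)=\sum_i(p_1-p_i)\,\mathbb E N_i(T),\qquad \rho=\sum_i(p_1-p_i)\,\mathbb P(Q_i).
$$

### 2.2. Regularized Greedy and Related Score Policies

A *score policy* is specified by a function $I(n,s)$ for $0\le s\le n$. Write $I_i(n)=I(n,S_i(n))$. In period $t$ the policy pulls an arm maximizing $I_i(N_i(t-1))$. Setting $I(0,0)=\infty$ forces one initial pull of each arm.

**Assumption 1.** For some $B\ge1$, the following hold.

- (a) $|I(n,s)-s/n|\le B/n$ for $n\ge1$.
- (b) For $n\ge1$, we have $I(n+1,s+1)\ge\min\{I(n,s),1\}$. Also $I(n+1,s)<I(n,s)$ whenever $I(n+1,s)>0$.
- (c) $p_1<\bar I:=\inf_{n\ge0}I(n,n)$.

*Regularized greedy* has $I(0,0)=\infty$ and $I(n,s)=(s+\alpha)/(n+\beta)$ for $n\ge1$, where $\alpha,\beta\ge0$. Parts (a) and (b) are immediate. Part (c) follows from the feasibility condition $\alpha\ge p_1\beta$ of Zhou et al. (2026), which we impose whenever we refer to this policy. Pure greedy is the case $\alpha=\beta=0$.

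The *Gittins index policy* (Gittins, 1979), with a common Beta prior and a fixed discount factor, also satisfies (a) and (b); see Appendix A. For this policy, (c) says that the means lie below the index of an untried arm.

### 2.3. A Two-Sided Absorption Envelope

Let $\mathrm{kl}$ denote Bernoulli relative entropy, and define

$$
\sigma_j^2=p_j(1-p_j),\qquad D_{ij}=\mathrm{kl}(p_j,p_i),\qquad d_{j,n}=\min_{0\le s\le n}|I(n,s)-p_j|.
$$

Thus $D_{ij}$ is the cost per pull for arm $i$ to imitate arm $j$, and $d_{j,n}$ measures how closely a score based on $n$ pulls can match $p_j$.

We call $p_j$ *resonant* if $d_{j,n}=0$ for some $n\ge1$. For regularized greedy with integer $\alpha$ and $\beta$, the resonant means are exactly the rational ones.

With $g(y)=e^{-y}/(1+y)$, put

$$
\Phi_{ij}(t)=\frac1{\sqrt t}\sum_{n\ge1}\frac{e^{-nD_{ij}}}{n^{3/2}}\;g\!\left(\frac{t\,d_{j,n}^2}{2\sigma_j^2}\right).
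$$

We write $\asymp$ for two-sided bounds with positive constants. Constants may depend on the policy and the instance, but never on $t$ or $T$. They are uniform over compact sets of instances with distinct means in $(0,\bar I)$.

**Theorem 1 (Two-sided absorption envelope).** *Under Assumption 1, the following hold for every tie-breaking rule and all $t\ge1$.*

1. **Absorption time.**
$$\mathbb P(\tau>t)\asymp\sum_{i\ne j}\Phi_{ij}(t).$$

2. **Abandonment counts.** *If $p_i>p_j$, then $\mathbb P(N_j>t,\,Q_i)\asymp\Phi_{ij}(t)$. If $p_i<p_j$, this probability is at most $Ce^{-ct}$.*

3. **Finite expectation.** *With $1/0=\infty$,*
$$
\mathbb E\tau<\infty\quad\Longleftrightarrow\quad\sum_{i\ne j}\sum_{n\ge1}\frac{e^{-nD_{ij}}}{n^{3/2}\,d_{j,n}}<\infty .
$$

The tail is always $O(t^{-1/2})$, and one resonant mean makes this order exact. A tie between two means also gives $\mathbb E\tau=\infty$, because then $D_{ij}=0$ while $d_{j,n}=O(1/n)$.

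For the regret, the important long runs are those on an arm that later loses to a better one. Define

$$
\Psi(T)=\sum_{j=2}^K\sum_{n\ge1}\frac{e^{-nD_{j-1,j}}}{n^{3/2}}\min\left\{\sqrt T,\frac1{d_{j,n}}\right\}.
$$

**Theorem 2 (Second-order regret).** *Suppose Assumption 1 holds and the means are distinct.*

1. **Score policies.** *For all $T\ge1$,*
$$c\,\Psi(T)-C\le R(T)-\rho T\le C\,\Psi(T).$$

2. **Regularized greedy.** *Suppose ties after the initial pulls are broken uniformly at random. Then $\rho$ has one-sided partial derivatives in every $p_j$. The jump $\kappa_j=\partial_j^+\rho-\partial_j^-\rho$ is positive if $j\ge2$ and $p_j$ is resonant, and is zero otherwise. As $T\to\infty$,*
$$
R(T)=\rho T+\sqrt{\frac{2T}{\pi}}\sum_{j=2}^K\sigma_j\kappa_j+o(\sqrt T).
$$

The transient regret is therefore bounded exactly when $\Psi(\infty)<\infty$. This is consistent with the envelope of Zhou et al. (2026), whose limit is taken at fixed $T$. It shows that their horizon-independent transient term cannot hold uniformly in $T$ at fixed regularization.

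### 2.4. An Explicit Example

Consider pure greedy with two arms of means $p>1/2$ and $1/2$. Appendix D evaluates the coefficient in Theorem 2 and gives

$$
R(T)=\rho T+\frac{(1-p^2)(2p-1)^2}{p(2p+1)}\sqrt{\frac{2T}{\pi}}+o(\sqrt T).\tag{1}
$$

A short history explains the second term. Suppose the better arm yields one success and one failure, while the worse arm begins with a success. The better arm then stays idle until a simple symmetric random walk returns to zero.

### 2.5. Proof Roadmap: Reduction to Two Ballot Problems

At a handover, the score of the incoming arm is a running minimum of its own score sequence. The outgoing arm has just come down to that level. Once the level is fixed, these two events involve independent reward streams (Appendix A).

Up to constants, arm $k$ first comes down to level $x$ near its $n$th pull with probability

$$
h_k(n,x)=n^{-3/2}e^{-n\,\mathrm{kl}(x,p_k)}.
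$$

Appendix B proves the required versions of this estimate, uniformly over rational and irrational levels.

A late handover from $j$ to $i$ at level $x=I(n,s)$ thus has weight $h_i(n,x)\sum_{m>t}h_j(m,x)$. Summing these weights produces $\Phi_{ij}$. Appendix C shows that the sum overcounts by at most a constant factor, and that one arm accounts for nearly all of a long delay.

For Theorem 2, a likelihood ratio turns a perturbation of $p_j$ into a Laplace transform of $N_j$. One square-root singularity then gives both the corner of $\rho$ and the $\sqrt T$ term (Appendix D).

## 3. Resonance and the Choice of Regularization

### 3.1. Limits Common to All Score Policies

Define the exponential approximation rate

$$
\omega_j=\limsup_{n\to\infty}\frac1n\log\frac1{d_{j,n}},
$$

with $\omega_j=\infty$ if $p_j$ is resonant.

**Corollary 3 (Arithmetic threshold).** *Suppose Assumption 1 holds and the means are distinct. Then $\mathbb E\tau<\infty$ if $\omega_j<D_{ij}$ for all $i\ne j$, and $\mathbb E\tau=\infty$ if $\omega_j>D_{ij}$ for some $i\ne j$. Moreover,*

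$$
\limsup_{T\to\infty}\frac{\log(2+|R(T)-\rho T|)}{\log T}=\frac12\max_{j\ge2}\left(1-\frac{D_{j-1,j}}{\omega_j}\right)_+ .
$$

Irrationality alone therefore does not guarantee a finite expectation. The next result describes how common each behavior is.

**Corollary 4 (Typical instances).** *Fix a score function satisfying (a) and (b), and consider instances with means in $(0,\bar I)$.*

1. *For Lebesgue-almost every instance, $\mathbb P(\tau>t)\le\exp(-t^{1/5-o(1)})$ and $R(T)=\rho T+O(1)$.*
2. *On a dense $G_\delta$ set of instances, $\mathbb E\tau=\infty$.*
3. *Suppose the instance is drawn from a continuous density supported on a compact set of instances with distinct means. Then the averaged tail is $\Theta(1/t)$, and the average of $R(T)-\rho T$ is $\Theta(\log T)$.*

The lower bound on the tail in Part 3 needs only a density bounded below on some ball in $(0,\bar I)^K$. In particular, the Gittins index policy has infinite expected absorption time under its own prior, for every discount factor.

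### 3.2. Calibrating Away from Resonance

Let $\|\cdot\|$ denote distance to the nearest integer. For regularized greedy and all large $n$,

$$
d_{j,n}=\frac{\|(n+\beta)p_j-\alpha\|}{n+\beta}.\tag{2}
$$

A number $p$ has *Roth type* if, for every $\varepsilon>0$, there is $c_\varepsilon>0$ with $|p-k/q|\ge c_\varepsilon q^{-2-\varepsilon}$ for all fractions $k/q$. Almost every real number has this property, and so does every algebraic irrational (Roth, 1955).

**Corollary 5 (Exact tail exponents).** *Consider regularized greedy.*

1. *Suppose $\alpha,\beta$ are rational and all means have Roth type. If the means are distinct, then $\mathbb P(\tau>t)=\exp(-t^{1/5+o(1)})$. If two means are equal, then $\mathbb P(\tau>t)\asymp t^{-3/4}$.*
2. *Suppose the means are distinct, rational, and nonresonant. Then $\epsilon_j:=\min_{n\ge1}\|(n+\beta)p_j-\alpha\|$ is positive, and*
$$
-\log\mathbb P(\tau>t)=\frac32\min_{i\ne j}\left(\frac{D_{ij}\,\epsilon_j}{\sigma_j}\right)^{2/3}t^{1/3}+O(\log t).
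$$

Part 2 gives a calibration rule. Suppose the means are distinct multiples of $1/q$ and $\beta$ is an integer. Raising $\alpha$ to the next odd multiple of $1/(2q)$ ensures $\epsilon_j\ge1/(2q)$. Every moment of $\tau$ is then finite, and the transient regret is bounded.

For example, take means $(0.6,0.4)$ and $\beta=0$. With $\alpha=10$, the expected absorption time is infinite and the transient regret grows like $\sqrt T$. With $\alpha=10.5$, the expectation is finite and the transient regret is bounded.

## 4. Conclusion

The time a greedy policy takes to settle is governed by how well its possible scores approximate the arm means. One series describes the whole tail, decides whether the expectation is finite, and leads to the order of the transient regret. For regularized greedy, the $\sqrt T$ term can be read from the corners of the long-run regret rate.

These results concern a fixed policy, and we have not tracked how the constants depend on the regularization. A resonance that first occurs at pull $n$ carries weight $n^{-3/2}e^{-nD_{ij}}$. Resonances with large denominators may therefore become visible only at very long horizons.

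---

# Electronic Companion

Part (a) of Assumption 1 gives $\bar I\le1$. Fix a compact interval $J\subset(0,\bar I)$ containing all means in its interior. Fix an integer $L$ with

$$
L\min\{x,1-x\}>4B+2\qquad\text{for all }x\in J.
$$

Constants and thresholds for "large $t$" depend only on $I$, $K$, $J$, and lower bounds on the nonzero gaps and on the distance of the means from the endpoints of $J$. This gives the uniformity stated in Section 2.3.

## A. Handovers and Crossing Events

Define the crossing event

$$
\mathcal C_k(n,x)=\{I_k(r)\ge x\text{ for all }r<n,\quad I_k(n)\le x\}.
$$

For $n\ge1$ and $x\in[0,1]$, part (a) shows that this event implies

$$
S_k(r)\ge rx-B-1\ \text{ for all }r\le n,\qquad S_k(n)\le nx+B+1.\tag{A.1}
$$

Let $M_i=\inf_nI_i(n)$. Almost surely, $I_i(n)\to p_i$ and $S_i(n)-np_i$ is unbounded below. Hence $M_i<p_i$, and the infimum is attained.

**Lemma A.1.** *If a handover to arm $i$ occurs at time $u$, then $\mathcal C_k(N_k(u),x)$ holds for every arm $k$, with $x=I_i(N_i(u))$. On $Q_i$, the event $\mathcal C_j(N_j,M_i)$ holds for every $j\ne i$.*

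*Proof.* Let $V_v$ be the second largest score after period $v$, counted with multiplicity. The $K-1$ arms not pulled in period $v$ keep scores at most $V_{v-1}$. Thus $V_v$ is nonincreasing.

Arm $i$ is idle in period $u$, so $x\le V_{u-1}$. Every pull in a period $v\le u$ was therefore made at a score of at least $V_{v-1}\ge x$. After period $u$ all scores are at most $x$, because arm $i$ is selected next. This proves the first claim.

On $Q_i$, every pull of $j$ is made at a score of at least $M_i$. Arm $i$ is at some point pulled at score $M_i$, and from then on $V_v\le M_i$. Since $j$ is eventually idle, its final score is at most $M_i$. ∎

We use the maximal form of Hoeffding's inequality,

$$
\mathbb P\Bigl(\sup_{m\ge t}|S_k(m)/m-p_k|\ge y\Bigr)\le2e^{-2ty^2}.\tag{A.2}
$$

**Lemma A.2.** *Let $t\ge2$ and $y\ge4(B+1)/t$. The probability that $\mathcal C_k(m,x)$ holds for some $m>t$ and some $x$ with $|x-p_k|\ge y$ is at most $2e^{-ty^2/2}$.*

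*Proof.* Since $I_k(m)\le x\le I_k(m-1)$, part (a) gives $|S_k(m)/m-x|\le(B+1)/(m-1)\le y/2$. Apply (A.2). ∎

*Verification for the Gittins index.* Let $\gamma<1$ be the discount factor, and let $\mu_r$ be the posterior mean after $r$ further pulls from state $(n,s)$. The index is

$$
I(n,s)=\sup_{\nu\ge1}\frac{\mathbb E\sum_{r<\nu}\gamma^r\mu_r}{\mathbb E\sum_{r<\nu}\gamma^r},
$$

where $\nu$ ranges over possibly randomized stopping times. Since $|\mu_r-\mu_0|\le r/n$ and $|\mu_0-s/n|=O(1/n)$, part (a) holds.

Part (b) is classical (Bellman, 1956). To verify it, compare two states that differ by one success or one failure, and drive their posterior processes with common uniform variables. By induction, the better state has a strictly larger posterior mean at every step. Every ratio above is then larger by at least $1-\gamma$ times the initial difference. This also gives $\bar I=I(0,0)$.

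## B. Uniform Ballot Estimates

**Lemma B.1.** *The following hold uniformly for $x\in J$.*

1. *For $n\ge1$, the event (A.1) has probability at most $Ch_k(n,x)$.*
2. *If $x=I(n,s)$, then $\mathbb P\bigl(I_k(r)>x\ \forall r<n,\ S_k(n)=s\bigr)\ge c\,h_k(n,x)$.*
3. *For large $t$, $\mathbb P\bigl(I_k(r)>x\ \forall r\le t,\ M_k<x\bigr)\ge c\sum_{m>t}h_k(m,x)$.*

*Proof.* When $0\le s\le n$ and $s-nx$ is bounded, Stirling's formula gives

$$
\mathbb P(S_k(n)=s)\asymp n\,h_k(n,x).\tag{B.1}
$$

The *height* of a binary word after $r$ letters is its partial sum minus $rx$. Its *chord* joins the endpoints of its height path. By the cycle lemma (Spitzer, 1956), at least one of the $n$ cyclic shifts of a word of length $n$ stays weakly above its chord. At most one stays strictly above it at all interior points. Given the sum of the word, these two properties therefore have probability at least $1/n$ and at most $1/n$, respectively.

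*Part 1.* Let a word $w$ satisfy (A.1), and consider $1^Lw0^L$. Along $w$, its height is at least $L(1-x)-B-1$. By the choice of $L$, this exceeds zero and also exceeds the final height, which is at most $L(1-x)+B+1-Lx$. The extended word is thus strictly above its chord. Padding changes probabilities by a bounded factor, and the sum of $w$ takes boundedly many values. The cycle lemma and (B.1) give Part 1.

*A construction for the lower bounds.* Let $n$ be large, $|s-nx|\le B+1$, and $I(n,s)\ge x$. Consider the words $1^Lw0^L$ of length $n$ and sum $s$ in which $w$ is weakly above its own chord. Their total probability is at least $c\,h_k(n,x)$.

On these words every score before time $n$ exceeds $x$. On the initial run this follows from (c). Along $w$, the height is at least $\min\{L(1-x),Lx-B-1\}>B$, so (a) applies. On the final run, apply (b) backward from $I(n,s)\ge x>0$.

*Part 2.* Here $|s-nx|\le B$, so the construction applies for large $n$. For bounded $n$, the single word $1^s0^{n-s}$ suffices, by (b) and (c).

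*Part 3.* For each $m>t$, use the construction with length $m$ and sum $\lfloor mx+B\rfloor+1$. The score at time $m$ then also exceeds $x$. Append $L$ failures, which bring the height below $-B$ and hence the score below $x$. The first score at most $x$ occurs in $(m,m+L]$, so each stream belongs to at most $L$ of these events. Sum over $m$. ∎

We need one more estimate for tied means. For $v\ge1$ and $y>0$ with $p_k-y\in J$, define

$$
\mathcal S_k(v,y)=\{S_k(r)\ge r(p_k-y)-B\ \text{ for all }r\le v\}.
$$

Then

$$
\mathbb P(\mathcal S_k(v,y))\le C(y+v^{-1/2}).\tag{B.2}
$$

Indeed, by Part 1, the first violation occurs at a finite time after $v$ with probability $O(v^{-1/2})$. By the Lundberg bound (Zhou et al., 2026, Appendices C and D), a violation occurs at some time with probability at least $e^{-\theta(B+1)}$. Here $\theta=O(y)$ is the positive root of $\mathbb E e^{\theta(p_k-y-S_k(1))}=1$. Hence the probability of no violation is $O(y)$.

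## C. The Two-Sided Absorption Envelope

This section proves Theorem 1. It suffices to treat large $t$. For bounded $t$, the two-sided bounds then follow from monotonicity of the tails and (C.1) below.

### C.1. Properties of the Series

Part (a) gives $d_{j,n}\le(B+1)/n$. Keeping the term $n=\lceil t^{1/3}\rceil$, or the terms $n\ge\sqrt t$, yields

$$
\Phi_{ij}(t)\ge e^{-C_0t^{1/3}},\qquad\text{and}\qquad\Phi_{ij}(t)\ge ct^{-3/4}\ \text{ if }p_i=p_j.\tag{C.1}
$$

Since $\sigma_j^2\le1/4$,

$$
\text{the terms of }\Phi_{ij}(t)\text{ with }d_{j,n}>y\text{ sum to at most }3e^{-2ty^2}.\tag{C.2}
$$

Fix $H\ge B+1$ such that $H^2/2>C_0$ and $H\delta^2/8>C_0$ for every nonzero gap $\delta$. Call $(n,x)$ *local* if

$$
|x-p_j|\le Ht^{-1/3}\quad\text{and}\quad n|x-p_j|\le H^2.
$$

For local pairs, Taylor's formula gives

$$
n\,\mathrm{kl}(x,p_i)=nD_{ij}+O(1),\qquad t\,\mathrm{kl}(x,p_j)=\frac{t(x-p_j)^2}{2\sigma_j^2}+O(1).
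$$

For bounded $\lambda\ge0$, we have $\sum_{m>t}m^{-3/2}e^{-\lambda m}\asymp t^{-1/2}g(\lambda t)$. Since $\log g$ is Lipschitz, every local pair satisfies

$$
h_i(n,x)\sum_{m>t}h_j(m,x)\asymp\frac{e^{-nD_{ij}}}{\sqrt t\,n^{3/2}}\;g\!\left(\frac{t(x-p_j)^2}{2\sigma_j^2}\right).\tag{C.3}
$$

### C.2. Upper Bounds

Let $\mathcal E_{ij}(t)$ be the event that $\mathcal C_i(n,x)\cap\mathcal C_j(m,x)$ holds with $x=I_i(n)$, for some $n\ge0$ and $m>t$.

**Lemma C.1.** *For $i\ne j$, $\mathbb P(\mathcal E_{ij}(t))\le C\,\Phi_{ij}(t)$.*

*Proof.* By Lemma A.2 and (C.1), we may restrict to $|x-p_j|\le Ht^{-1/3}$. Then $x\in J$, so $n\ge1$.

*Local pairs.* For each $n$, boundedly many $s$ make $(n,I(n,s))$ local. Each has $|I(n,s)-p_j|\ge d_{j,n}$. A union bound, independence of the streams, Lemma B.1(1), and (C.3) bound their contribution by $C\Phi_{ij}(t)$.

*Nonlocal pairs with $p_i\ne p_j$.* Here $n>Ht^{1/3}$ and $|x-p_i|\ge|p_i-p_j|/2$. Lemma A.2 for arm $i$ bounds the contribution by $2\exp(-H(p_i-p_j)^2t^{1/3}/8)\le2\Phi_{ij}(t)$.

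*Nonlocal pairs with $p_i=p_j=p$.* Split according to the integer $\ell\ge0$ with $\ell\le\sqrt t\,|x-p|<\ell+1$, and put $y=(\ell+1)/\sqrt t$. Since $n>1/y$, arm $i$ satisfies $\mathcal S_i(1/y,y)$. By (B.2), this has probability at most $C\sqrt y$.

If $x\le p$, then arm $j$ satisfies $\mathcal S_j(t,y)$, and also $S_j(m)\le m(p-\ell/\sqrt t)+B$ for some $m>t$. The first event is increasing in the rewards and the second is decreasing. Such events are negatively correlated under a product measure (Harris, 1960). By (B.2) and (A.2), their intersection has probability at most $Cye^{-\ell^2/2}$.

If $x>p$, then $S_j(r)\ge r(p+\ell/\sqrt t)-B$ for all $r\le t$. This inequality almost surely fails at some later time. Apply Lemma B.1(1) at the first failure. With Pinsker's inequality, the probability is at most

$$
C\sum_{m>t}h_j(m,p+\ell/\sqrt t)\le Ct^{-1/2}e^{-2\ell^2}.
$$

For each $\ell$, the events just described for arms $i$ and $j$ are independent. The total is at most

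$$
Ct^{-3/4}\sum_{\ell\ge0}(\ell+1)^{3/2}e^{-\ell^2/2}\le C\Phi_{ij}(t),
$$

by (C.1). ∎

By Lemma A.1, $\{N_j>t\}\cap Q_i\subseteq\mathcal E_{ij}(t)$. If $p_i<p_j$, then $M_i<p_i$ and Lemma A.2 gives the bound $Ce^{-ct}$. This proves both upper bounds in Part 2.

For Part 1, let $Y$ be the supremum, over handover times $u$, of the second largest of $N_1(u),\ldots,N_K(u)$. If $Y>v$, then two arms cross a common level with counts above $v$.

If those two means differ, the level is at least half their gap from one of them, and Lemma A.2 applies. If the means agree, Lemma A.2 places the level within $v^{-0.45}$ of the common mean, except with probability $2e^{-v^{0.1}/2}$. Both arms then satisfy their independent events $\mathcal S_k(v,v^{-0.45})$. Thus, for large $v$,

$$
\mathbb P(Y>v)\le
\begin{cases}
Ce^{-v\delta^2/8},&\text{if the means are distinct with smallest gap }\delta,\\
Cv^{-0.9},&\text{in general.}
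\end{cases}\tag{C.4}
$$

Suppose $Y\le v$ and a handover occurs at time $u>t$. Some arm $j$ has $N_j(u)>t-Kv$, and its last pull through period $u$ is followed by a handover. Lemmas A.1 and C.1 give

$$
\mathbb P(\tau>t)\le\mathbb P(Y>v)+C\sum_{i\ne j}\Phi_{ij}(t-Kv).
$$

For distinct means, take $v=Ht^{1/3}$ and $y=Ht^{-1/3}$. If there is a tie, take $v=t^{0.9}$ and $y=t^{-0.45}$. In both cases $vy^2$ is bounded. Replacing $t-Kv$ by $t$ therefore changes each term with $d_{j,n}\le y$ by a bounded factor. By (C.1), (C.2), and (C.4), the remaining terms and $\mathbb P(Y>v)$ are $O(\sum_{i\ne j}\Phi_{ij}(t))$. This proves the upper bound in Part 1. In particular, $\tau<\infty$ almost surely.

### C.3. Lower Bounds

Fix $i\ne j$. For each $n$ with $d_{j,n}\le Ht^{-1/3}$, choose $x_n=I(n,s_n)$ at distance $d_{j,n}$ from $p_j$. The pair $(n,x_n)$ is local. Let $F_n$ be the event that

- arm $i$ has $S_i(n)=s_n$, with all earlier scores above $x_n$;
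- arm $j$ has scores above $x_n$ at all counts $r\le t$, and $M_j<x_n$;
- every other arm begins with $L$ failures.

Lemma B.1 and (C.1)–(C.3) give

$$
\sum_n\mathbb P(F_n)\ge c\,\Phi_{ij}(t).\tag{C.5}
$$

On $F_n$, the score sequence of every arm other than $i$ falls below $x_n$ at some finite count; for the remaining arms, use $B/L<\min J$. If arm $i$ never received pull $n+1$, its score would stay at least $x_n$. Every arm would then be pulled finitely often, which is impossible. So arm $i$ is pulled at score $x_n$, and by then arm $j$ has more than $t$ pulls. Hence $F_n$ implies both $N_j>t$ and $\tau>t$.

It remains to control the overlaps among the $F_n$.

*Part 1.* Require also that rewards $n+1,\ldots,n+L$ of arm $i$ are failures. This costs a constant factor. Since $s_n\le np_j+2B+1$, every $n'>n+L$ then satisfies

$$
I_i(n+L)\le\frac{np_j+3B+1}{n+L}<p_j-\frac{B+1}{n+L}\le x_{n'}.
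$$

This excludes $F_{n'}$. At most $L+1$ of the modified events occur together, so (C.5) gives $\mathbb P(\tau>t)\ge c\Phi_{ij}(t)$.

*Part 2.* Let $p_i>p_j$, and require instead that $I_i(r)\ge x_n$ for all $r>n$. This also costs a constant factor. Indeed, $L$ successes keep the score at least $x_n$ by (b), and lift the height above $B$. The height has drift at least $(p_i-p_j)/2$, so with probability at least $c$ it never falls below that value.

The modified events are disjoint, because $n$ is the first index at which $M_i$ is attained. Each implies $Q_i$. Thus (C.5) gives the lower bound in Part 2.

*Part 3.* For bounded $\lambda\ge0$,

$$
\sum_{t=1}^Tt^{-1/2}g(\lambda t)\asymp\min\{\sqrt T,\lambda^{-1/2}\}.\tag{C.6}
$$

Sum Part 1 over $t$ and let $T\to\infty$. ∎

## D. Second-Order Regret

This section proves Theorem 2 and equation (1).

### D.1. Reduction to Abandonment Counts

Since $\sum_jN_j(T)=T$, conditioning on the absorbing arm gives the identity of Zhou et al. (2026, Appendix A),

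$$
R(T)=\rho T+\sum_{i\ne j}(p_i-p_j)\,\mathbb E[N_j(T);Q_i].
$$

The terms with $i>j$ are bounded, by Theorem 1(2). On $Q_i$ with $j\ne i$, the difference $\min\{T,N_j\}-N_j(T)$ is nonnegative and vanishes unless $T<\tau$. It is therefore at most

$$
\min\Bigl\{N_j(\tau),\sum_{k\ne j}N_k(\tau)\Bigr\}\le KY.
$$

By (C.4), $\mathbb EY\le C$. Hence

$$
R(T)=\rho T+\sum_{i<j}(p_i-p_j)\,\mathbb E[\min\{T,N_j\};Q_i]+O(1).\tag{D.1}
$$

Part 1 follows from Theorem 1(2), (C.6), and the inequality $D_{ij}\ge D_{j-1,j}$ for $i<j$.

### D.2. Nonresonant Levels

From now on, consider regularized greedy with uniform tie-breaking. Fix $i\ne j$. Write $\mathbb P_u$ for the law in which $p_j$ is replaced by a nearby value $u$. For each of the countably many values $x$ of $M_i$, put

$$
G_x=Q_i\cap\{M_i=x\},\qquad w_x=\mathbb P(M_i=x),\qquad f_x(u)=\mathbb P_u(G_x).
$$

The weights $w_x$ sum to one and do not depend on $u$.

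Write $N=N_j$ and $S=S_j(N_j)$. On $G_x$, Lemma A.1 gives $\mathcal C_j(N,x)$, so $|S-Nx|\le B+1$. By independence of the streams,

$$
\mathbb P_u(G_x,\,N=m)\le w_x\,\mathbb P_u(\mathcal C_j(m,x))\le Cw_x\,m^{-3/2}e^{-cm(x-u)^2}.\tag{D.2}
$$

The last step uses Lemma B.1(1) for $x\in J$, and Hoeffding's inequality otherwise.

The event $G_x\cap\{N=m,S=s\}$ does not depend on the rewards of arm $j$ after the $m$th. Its probability is thus a constant multiple of $u^s(1-u)^{m-s}$. By (D.2), the resulting series for $f_x$ converges uniformly, and it can be differentiated termwise for $u\ne x$:

$$
f_x'(u)=\frac{\mathbb E_u[S-Nu;\,G_x]}{u(1-u)}.
$$

Now $|S-Nu|\le B+1+N|x-u|$, and (D.2) gives $\mathbb E_u[N;G_x]\le Cw_x/|x-u|$. So $f_x$ is Lipschitz with constant $Cw_x$. By dominated convergence, $\sum_{x\ne p_j}f_x$ is differentiable at $p_j$.

Similarly, for $x\ne p_j$, the quantity $\mathbb E[\min\{T,N\};G_x]$ is bounded in $T$ and is at most $Cw_x\sqrt T$. These levels together contribute $o(\sqrt T)$ to (D.1).

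Only the level $x=p_j$ remains. It can have positive weight only if $i<j$ and $p_j$ is resonant.

### D.3. The Resonant Level

Call a function $\phi$ *regular* if $\phi(\lambda)=\phi(0)-a\sqrt\lambda+o(\sqrt\lambda)$ as $\lambda\downarrow0$, for some real $a$. A smooth function of finitely many regular functions is regular.

**Lemma D.1.** *For $x=p_j$, the function $\Lambda(\lambda)=\mathbb E[e^{-\lambda N};G_x]$ is regular.*

*Proof. Step 1: one arm.* Let $W$ be the mean-zero walk with steps $1-x$ and $-x$, started at $w\ge0$. Let $\nu$ be the first $n\ge1$ with $W(n)\le0$. We show that

$$
\phi_w^0(\lambda)=\mathbb E_w[e^{-\lambda\nu};W(\nu)=0],\qquad\phi_w^-(\lambda)=\mathbb E_w[e^{-\lambda\nu};W(\nu)<0]
$$

are regular.

For $\theta>0$, put $\lambda=\log\mathbb E e^{-\theta(W(1)-w)}\sim\sigma_j^2\theta^2/2$. Optional stopping of a bounded martingale gives $\mathbb E_we^{\theta(w-W(\nu))-\lambda\nu}=1$. Since $W(\nu)$ is bounded,

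$$
\phi_w^0+\phi_w^-=1-\theta\,\mathbb E_w[w-W(\nu)]+o(\theta).
$$

The sum is thus regular, and it remains to treat $\phi_w^0$.

If $x$ is irrational, $W(n)=0$ is possible for at most one $n$, so $\phi_w^0$ is regular. Suppose $x$ has denominator $q$ in lowest terms. Put $\chi_k=\mathbb E_0[e^{-\lambda\nu};qW(\nu)=-k]$. The Spitzer–Baxter identity (Feller, 1971, XVIII.3) states that

$$
1-\sum_{k\ge0}\chi_kz^k=\exp\Bigl(-\sum_{k\ge0}\psi_kz^k\Bigr),\qquad\psi_k=\sum_{n\ge1}\frac{e^{-\lambda n}}n\,\mathbb P_0(qW(n)=-k).
$$

For fixed $k$, the last probability is asymptotic to $(2\pi\sigma_j^2n)^{-1/2}$ on one residue class modulo $q$, and is zero elsewhere. Comparison with $\int_0^\infty(1-e^{-\lambda v})v^{-3/2}dv=2\sqrt{\pi\lambda}$ shows that $\psi_k$ is regular. Comparing coefficients of $z^k$ shows that every $\chi_k$ is regular, including $\phi_0^0=\chi_0$.

If $qw$ is not an integer, then $\phi_w^0=0$. If it is a positive integer, stop the walk when it first returns to or below its starting point. This gives

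$$
(1-\chi_0)\,\phi_w^0=\chi_{qw}+\sum_{1\le k<qw}\chi_k\,\phi^0_{w-k/q}.
$$

Since $\chi_0(0)<1$, induction on $qw$ completes Step 1.

*Step 2: all arms.* Cut each reward stream whenever its score is at most $x$, and stop at the first score below $x$. A piece is a *return* if it ends at $x$, a *fall* if it ends below $x$, and an *escape* if it never ends. The walk $S_k(n)+\alpha-x(n+\beta)$ is zero at each return, so the subsequent pieces start afresh.

For pieces after the first, let $r_k$, $b_k$, and $e_k$ be the probabilities of return, fall, and escape. Use primes for first pieces. For arm $j$, weight each piece by $e^{-\lambda\cdot\text{length}}$. Its weights are then $\phi_0^0,\phi_0^-$ for later pieces, and $\phi_w^0,\phi_w^-$ with $w=\alpha-x\beta\ge0$ for the first piece.

If a first piece escapes, $G_x$ fails. Otherwise the policy completes all first pieces, leaving a set $\mathcal A$ of arms at score $x$. It then repeatedly chooses an arm uniformly from $\mathcal A$ and plays one piece. A fall removes that arm from $\mathcal A$. The event $G_x$ occurs exactly when this procedure ends with an escape of arm $i$.

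For $\mathcal A\ni i$, let $\Gamma(\mathcal A)$ be the weighted probability of that ending. Conditioning on the next piece gives

$$
\Gamma(\mathcal A)=\frac{e_i+\sum_{k\in\mathcal A\setminus\{i\}}b_k\,\Gamma(\mathcal A\setminus\{k\})}{|\mathcal A|-\sum_{k\in\mathcal A}r_k},\qquad
\Lambda=\sum_{\mathcal A\ni i}\Gamma(\mathcal A)\prod_{k\in\mathcal A}r_k'\prod_{k\notin\mathcal A}b_k'.\tag{D.3}
$$

The denominators are positive because $r_k\le p_k<1$. Step 1 now shows that $\Lambda$ is regular. ∎

Write $\Lambda(\lambda)=\Lambda(0)-a_{ij}\sqrt\lambda+o(\sqrt\lambda)$. Then

$$
\int_0^\infty e^{-\lambda t}\,\mathbb P(N>t,\,G_x)\,dt=(a_{ij}+o(1))\,\lambda^{-1/2}.
$$

Karamata's Tauberian theorem (Feller, 1971, XIII.5), together with Section D.2, gives

$$
\mathbb E[\min\{T,N_j\};Q_i]=2a_{ij}\sqrt{T/\pi}+o(\sqrt T).\tag{D.4}
$$

By Theorem 1(2), $a_{ij}>0$ when $i<j$ and $p_j$ is resonant. Otherwise $w_x=0$ and $a_{ij}=0$.

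The same constant determines the corner. Put $Z=S-Nx$ and $\eta=\log\frac{u(1-x)}{x(1-u)}$. The likelihood ratio for the observed rewards of arm $j$ gives

$$
f_x(u)=\mathbb E\bigl[e^{\eta Z-N\,\mathrm{kl}(x,u)};G_x\bigr].
$$

The variable $Z$ is bounded on $G_x$, and $\mathrm{kl}(x,u)\sim(u-x)^2/(2\sigma_j^2)$. Hence

$$
f_x(u)=f_x(x)-\frac{a_{ij}}{\sqrt2\,\sigma_j}|u-x|+\frac{\mathbb E[Z;G_x]}{\sigma_j^2}(u-x)+o(|u-x|).
$$

So $\mathbb P(Q_i)$ has one-sided derivatives in $p_j$, with jump $-\sqrt2\,a_{ij}/\sigma_j$. Since $\rho=p_1-p_j+\sum_{i\ne j}(p_j-p_i)\mathbb P(Q_i)$, we obtain

$$
\sigma_j\kappa_j=\sqrt2\sum_{i<j}(p_i-p_j)\,a_{ij}.
$$

Substituting (D.4) into (D.1) proves Part 2. ∎

### D.4. The Two-Arm Example

Take pure greedy with means $p>1/2$ and $x=1/2$. First pieces have the same law as later ones. The gambler's ruin formulas give

$$
r_1=1-p,\quad e_1=2p-1,\quad b_2=\tfrac12e^{-\lambda},\quad r_2=\tfrac12\bigl(1-\sqrt{1-e^{-2\lambda}}\bigr).
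$$

Equation (D.3) becomes

$$
\Lambda=(1-p)(2p-1)\left[\frac{b_2}{p}+\frac{r_2\,(1+b_2/p)}{1+p-r_2}\right].
$$

Since $r_2=\frac12-\sqrt{\lambda/2}+o(\sqrt\lambda)$, differentiating in $r_2$ gives

$$
a_{12}=\frac{\sqrt2\,(1-p^2)(2p-1)}{p(2p+1)}.
$$

Equations (D.1) and (D.4) now give (1).

## E. Arithmetic Consequences

*Proof of Corollary 3.* The claims about $\mathbb E\tau$ follow from Theorem 1(3) and the root test. For the regret, fix $j\ge2$ and write $D=D_{j-1,j}$. The contribution of $j$ to $\Psi(T)$ is always $O(\sqrt T)$, and it has this order if $p_j$ is resonant. Suppose $p_j$ is not resonant.

If $\omega>\max\{\omega_j,D\}$, then $1/d_{j,n}\le Ce^{\omega n}$, so

$$
\min\{\sqrt T,1/d_{j,n}\}\le C\,T^{(1-D/\omega)/2}e^{nD}.
$$

Summing gives the upper bound. If $D<\omega<\omega_j$, infinitely many $n$ satisfy $d_{j,n}\le e^{-\omega n}$. At $T=\lceil d_{j,n}^{-2}\rceil$, the $n$th term alone is at least $T^{(1-D/\omega)/2-o(1)}$. Let $\omega$ approach its limit in each case and apply Theorem 2(1). ∎

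*Proof of Corollary 4.* For Part 1, the set of $p_j$ with $d_{j,n}<n^{-2-\varepsilon}$ has measure at most $2(n+1)n^{-2-\varepsilon}$. Resonant values are countable. By the Borel–Cantelli lemma, almost every instance has distinct means and satisfies

$$
d_{j,n}\ge c_\varepsilon n^{-2-\varepsilon}\qquad\text{for all }j,\ n,\text{ and }\varepsilon>0.\tag{E.1}
$$

Then $\Psi$ is bounded, and $nD_{ij}+td_{j,n}^2/(2\sigma_j^2)\ge c\,t^{1/(5+2\varepsilon)}$ for every $n$. Theorems 1 and 2 give Part 1.

For Part 2, each set $\bigcup_{n\ge m}\{p_j:d_{j,n}<e^{-n^2}\}$ is open, and is dense by (a). On their intersection $\omega_j=\infty$, so the series in Theorem 1(3) diverges.

For Part 3, there are at most $n+1$ scores based on $n$ pulls. Averaging over the prior therefore bounds $g(td_{j,n}^2/(2\sigma_j^2))$ by $Cn/\sqrt t$, and $\min\{\sqrt T,1/d_{j,n}\}$ by $Cn\log T$. Since $D_{ij}\ge c$ on the support, the upper bounds follow by summation.

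For the lower bounds, take a ball on which the density is bounded below. Choose a score $x=I(n,s)$ such that the hyperplane $p_K=x$ meets its interior. The slab $|p_K-x|\le t^{-1/2}$ has mass at least $ct^{-1/2}$ in the ball, and the tail is at least $ct^{-1/2}$ there. Likewise, $\min\{\sqrt T,1/|p_K-x|\}$ has average at least $c\log T$. ∎

*Proof of Corollary 5.* In Part 1, each score $I(n,s)$ is a fraction with denominator $O(n)$. Hence (E.1) holds, which gives the upper bound for distinct means.

Roth type also implies that, for every large $m$, some continued-fraction convergent of $p_j$ has denominator $q\in[m^{1-\varepsilon},m]$. Any $q$ consecutive values of $(n+\beta)p_j-\alpha$ modulo one lie within $1/q$ of the $q$ distinct points of a translated grid of spacing $1/q$. By (2),

$$
\min_{m\le n<2m}d_{j,n}\le2m^{-2+\varepsilon},\qquad\#\{m\le n<2m:d_{j,n}\le y\}\le C(m^2y+m^\varepsilon).\tag{E.2}
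$$

The first bound, with $m=\lceil t^{1/5}\rceil$, gives $\Phi_{ij}(t)\ge\exp(-Ct^{(1+2\varepsilon)/5})$. This proves the claim for distinct means.

For a tied pair, the lower bound is (C.1). For the upper bound, take $\varepsilon=1/4$ and split the sum defining $\sqrt t\,\Phi_{ij}(t)$ into three ranges.

- The terms with $n\le2t^{1/5}$ are smaller than every power of $1/t$, by (E.1).
- The terms with $n\ge\sqrt t$ sum to $O(t^{-1/4})$.
- On a dyadic block $[m,2m)$ in between, apply (E.2) with $y=(\ell+1)/\sqrt t$ and sum against $e^{-2\ell^2}$. The block contributes at most $C(m^{1/2}t^{-1/2}+m^{-5/4})$. These bounds sum to $O(t^{-1/4})$ over dyadic $m\in[t^{1/5},\sqrt t]$.

Thus $\Phi_{ij}(t)\asymp t^{-3/4}$ for tied pairs. Untied pairs are negligible by (E.1).

In Part 2, the sequence $\|(n+\beta)p_j-\alpha\|$ is periodic. A zero would recur at large $n$ and make $p_j$ resonant, so $\epsilon_j>0$. We have $d_{j,n}\ge\epsilon_j/(n+\beta)$ for all $n$, with equality along an arithmetic progression. Therefore

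$$
-\log\Phi_{ij}(t)=\min_{v>0}\left\{vD_{ij}+\frac{t\epsilon_j^2}{2\sigma_j^2v^2}\right\}+O(\log t)=\frac32\left(\frac{D_{ij}\,\epsilon_j}{\sigma_j}\right)^{2/3}t^{1/3}+O(\log t).
$$

Theorem 1(1) completes the proof. ∎
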